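# Conditional Vendi Reversals: How Far the Score Can Contradict Every Prompt Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi score measures the diversity of a prompt-guided generator, and it is interpreted as an aggregate of Vendi scores over clusters of prompts. We show that it can contradict all clusters at once. One generator can have at least the Vendi score of another under every prompt distribution, and still receive a much smaller population Conditional-Vendi score. For categorical outputs and $d$-dimensional prompt features, we prove that the largest such reversal is a factor $\Theta(d/\log^2 d)$. With a Gaussian prompt kernel, the factor can reach $V^{1-o(1)}$, where $V$ is the Vendi score of the prompts, and it never exceeds $V$. In contrast, Conditional-RKE with a Gaussian prompt kernel never reverses a unanimous RKE ranking. Our bounds also determine the largest advantage of a $d$-dimensional quantum auxiliary system over all classical ones in comparing two classical channels: it is $\log d-2\log\log d+O(1)$ nats.

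## 1 Introduction

The outputs of a prompt-guided model vary for two reasons: the prompts differ, and the model makes choices of its own. Jalali, Ospanov, Gohari and Farnia (2024) introduced the *Conditional-Vendi* and *Conditional-RKE* scores to measure the second kind of variation. The logarithm of each score is the entropy of a joint prompt–output kernel minus the entropy of the prompt kernel.

Prompt clusters give these scores their interpretation. When the prompts form tight and well-separated groups, Jalali et al. relate each conditional score to an average of unconditional scores over the groups. Their experiments also use a cluster average as ground truth. It is natural to ask how much of this interpretation survives without separation.

We test a minimal form of it. Suppose that generator $X$ is at least as diverse as generator $Y$ on each single prompt, on each set of prompts, and under each reweighting of the prompts. Then every monotone rule for aggregating cluster scores ranks $X$ at least as high as $Y$, however the clusters are chosen. Must Conditional-Vendi agree?

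It need not, and the disagreement can be nearly as large as the whole entropy of the prompts allows. The effect resembles Simpson's paradox, except that here the pooled comparison agrees with the groups and only the conditional score dissents. Our results concern untruncated population scores on finite prompt and output sets. The contributions are as follows:

- For categorical outputs and prompt features of dimension $d$, we prove matching bounds of order $d/\log^2d$ on the worst reversal factor.
- We deduce, up to an additive constant, the largest gap between $d$-dimensional quantum conditioning and classical conditioning in a problem of Beigi and Gohari (2014).
- For Gaussian prompt kernels, we construct reversals whose exponent in the prompts' Vendi score is optimal. With non-categorical outputs, instances of polynomial size approach this exponent.
- We show that Conditional-RKE with a Gaussian prompt kernel is exactly a cluster average, so it has no such reversal.

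## 2 Related Work

**Kernel-based diversity scores.** The Vendi score (Friedman and Dieng, 2023) and the RKE score (Jalali et al., 2023) exponentiate the order-1 and order-2 entropies of a kernel spectrum. Their conditional versions use the matrix-based entropy of Sanchez Giraldo et al. (2015). Wu and Farnia (2026) prove that log Conditional-Vendi is concave in the joint distribution, and they note that it is not an average of per-prompt entropies. Our examples exclude every monotone aggregation over every clustering, even as an approximate ranking rule.

**Classical and quantum conditioning.** Comparing channels through auxiliary variables goes back to Körner and Marton (1977). Beigi and Gohari (2014) showed that a quantum auxiliary system can outperform all classical ones, using 24 input letters and four quantum levels. A recent preprint (arXiv:2612.44483) obtains a separation on three letters. Sun (2026) and Fanizza (2026) show that quantum conditioning can also violate the Zhang–Yeung inequality. We are not aware of an earlier determination of how large the Beigi–Gohari gap can be in dimension $d$.

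**Sources of the techniques.** Our first generator is a variant of the hidden-matching construction that Gavinsky et al. (2007) analyzed by hypercontractivity. It is also a discrete relative of the vector-in-subspace problem (Klartag and Regev, 2011). Those communication bounds control large sets of inputs. We must control all clusters, including single prompts, and this is the purpose of our second generator. Lemma 2 uses the operator Jensen argument familiar from the convex-split lemma (Anshu et al., 2017). Lemma 4 follows the chain-rule method of Wyner and Ziv (1973).

## 3 Preliminaries

### 3.1 Generators, clusters and notation

Prompts $T$ have a distribution $P$ of full support on a finite set. A *generator* $X$ is a conditional distribution $P_{X|T}$ on a finite output set. A *cluster* is any distribution $Q$ on the prompt set. Every such $Q$ is a component of some mixture decomposition $P=\sum_i\omega_iQ_i$.

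Logarithms are natural. We write $H$ for Shannon entropy, $h$ for binary entropy, and $S(C)=-\mathrm{Tr}(C\log C)$ for von Neumann entropy. Products of vectors in $\{\pm1\}^m$ are coordinatewise.

### 3.2 Kernel entropies and diversity scores

All kernels are real, positive semidefinite and normalized. Thus prompts and outputs have unit feature vectors $\phi(t)$ and $\psi(x)$. When $T\sim Q$, let $S_Q(T)$, $S_Q(X)$ and $S_Q(X,T)$ be the von Neumann entropies of the second-moment matrices of $\phi(T)$, $\psi(X)$ and $\psi(X)\otimes\phi(T)$. Define

$$
\mathrm{Vendi}_Q(X)=e^{S_Q(X)},\qquad 
\mathrm{CV}(X|T)=e^{S_P(X,T)-S_P(T)},\qquad V=e^{S_P(T)}.
$$

The order-2 scores are $\mathrm{RKE}_Q(X)=1/\mathbb E[k_X^2]$ and $\mathrm{CRKE}(X|T)=\mathbb E[k_T^2]/\mathbb E[k_T^2k_X^2]$. Here the kernels are evaluated on two independent samples, with prompts drawn from $Q$ and $P$ respectively.

The conditional entropy $S(C_{AB})-S(C_B)$ is concave in $C_{AB}$ (Lieb and Ruskai, 1973). Together with subadditivity, this gives

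$$
S_Q(X)\le S_Q(X,T)\le S_Q(X)+S_Q(T). \tag{1}
$$

Outputs are *categorical* if $k_X(x,x')=\mathbf 1[x=x']$. Then $S_Q(X)$ is the Shannon entropy $H_Q(X)$. The joint matrix is block diagonal, so

$$
S_P(X,T)=H_P(X)+\mathbb E\,S_{Q_X}(T), \tag{2}
$$

where $Q_x$ is the posterior distribution of the prompt given $X=x$.

Our examples use uniform prompts on $\{\pm1\}^m$. A random vector $s\in\{0,1\}^m$ defines the kernel $\mathbb E\prod_{i:s_i=1}t_it_i'$, whose eigenvalues are the probabilities of $s$. Multiplying two such kernels corresponds to adding independent vectors modulo 2. Two cases are needed:

- The **cosine kernel** $\langle t,t'\rangle/m$ corresponds to a uniformly random standard basis vector. It has $V=m$.
- The **Gaussian kernel** $\kappa_\tau(t,t')=(1-2\tau)^{\|t-t'\|^2/4}$, for $0<\tau<1/2$, corresponds to independent Bernoulli$(\tau)$ coordinates. It has $V=e^{mh(\tau)}$.

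## 4 Cluster Dominance and the Reversal Factor

We say that $X$ *dominates* $Y$, and write $X\succeq Y$, if

$$
\mathrm{Vendi}_Q(X)\ge \mathrm{Vendi}_Q(Y)\quad\text{for every cluster }Q.
$$

For such a pair, define the *reversal factor*

$$
\mathrm{Rev}(X,Y)=\frac{\mathrm{CV}(Y|T)}{\mathrm{CV}(X|T)}.
$$

A value above 1 means that Conditional-Vendi prefers the dominated generator. Dominance at $Q=P$ and (1) give $S_P(Y,T)-S_P(X,T)\le S_P(T)$. Hence, for all kernels,

$$
\mathrm{Rev}(X,Y)\le V. \tag{3}
$$

**Consequence for aggregation.** Let $R=\mathrm{Rev}(X,Y)>1$ and take any decomposition $P=\sum_i\omega_iQ_i$. Since $\sum_i\omega_iS_{Q_i}(X)\ge\sum_i\omega_iS_{Q_i}(Y)$,

$$
\max_{Z\in\{X,Y\}}\Big|\log \mathrm{CV}(Z|T)-\sum_i\omega_i\log \mathrm{Vendi}_{Q_i}(Z)\Big|\ \ge\ \tfrac12\log R .
$$

This holds even when the clusters overlap and are chosen with both generators in view.

**Strict dominance.** Append to $X$ an independent categorical symbol of entropy $\frac12\log R$. The resulting generator is at least $\sqrt R$ times as diverse as $Y$ on every cluster, while $Y$ has $\sqrt R$ times its Conditional-Vendi score.

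## 5 Worst-Case Reversal for Categorical Outputs

Let $R(d)$ be the supremum of $\mathrm{Rev}(X,Y)$ over all prompt distributions, all unit prompt features in $\mathbb R^d$, and all categorical generators with $X\succeq Y$. The following is our main result. Proofs are in the Appendix.

**Theorem 1.** *For every $d\ge3$,*

$$
\frac{d}{720\log^2d}\ \le\ R(d)\ \le\ \frac{420\,d}{\log^2d}.
$$

*The lower bound holds for uniform prompts on $\{\pm1\}^d$ with the cosine kernel.*

**The two generators.** Fix an integer $N\ge3$ and let $B=\lceil2\log^2N\rceil$. On each call, draw the following uniformly and independently:

- a map $a:[d]\to[B]$ and signs $\xi\in\{\pm1\}^B$;
- masks $b=(b_1,\dots,b_N)$ in $\{\pm1\}^d$ and an index $J\in[N]$;
- a symbol $W\in[120]$.

Let $U=\xi\circ a$, so that $U_i=\xi_{a(i)}$. The categorical outputs are

$$
X=(a,\,b,\,TU,\,W),\qquad Y=(a,\,b,\,Tb_J,\,1). \tag{4}
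$$

Thus $X$ flips random blocks of the prompt, and $Y$ applies one of $N$ unstructured masks.

We show that on every cluster, block flips add as much Shannon entropy as the unstructured masks, up to the constant supplied by $W$. The prompt kernel treats the two very differently. Given $X$, the possible prompts span only $B$ dimensions. Given $Y$, with $N=d$, they have effective rank of order $d$.

**The upper bound.** We cluster the prompts softly by observing their features through Gaussian noise, with signal energy $\frac12\log d$. A posterior confined to far fewer than $\log^2d$ dimensions is visible in this observation. Dominance on the resulting clusters gives the matching logarithmic factor.

**Quantum auxiliary systems.** Let $\mathrm{Adv}(d)$ be the supremum of

$$
\big[I(F;X)-I(F;Y)\big]-\sup_G\big[I(G;X)-I(G;Y)\big].
$$

Here $(T,X,Y)$ are finite random variables, and $F$ is a $d$-dimensional quantum system whose state depends only on $T$. The inner supremum is over classical $G$, of any size, that are conditionally independent of $(X,Y)$ given $T$.

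**Corollary 1.** *For $d\ge3$, $\ \mathrm{Adv}(d)=\log d-2\log\log d+O(1)$.*

## 6 Gaussian Prompt Kernels and General Output Kernels

**Reversals of Conditional-Vendi.** The generators in (4) nearly attain (3) under a Gaussian prompt kernel as well.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $d\ge16$. For uniform prompts on $\{\pm1\}^d$ with kernel $\kappa_{1/d}$, we have $d\le V\le ed$, and there are categorical generators $X\succeq Y$ with*

$$
\mathrm{Rev}(X,Y)\ge\frac{c\,V}{(\log V\,\log\log V)^2}.
$$

These examples use exponentially many prompts compared with $V$. General output kernels allow much smaller instances. They also allow larger reversals, so the categorical assumption in the upper bound of Theorem 1 is necessary.

**Theorem 3.** *Allow non-categorical output kernels.*

*(a) For every $\varepsilon\in(0,1)$ there is $\tau\in(0,1/2)$ such that the following holds for all $m\ge1$. For uniform prompts on $\{\pm1\}^m$ with kernel $\kappa_\tau$, there are generators $X\succeq Y$, with at most $2^{2m+1}$ outputs each, such that*

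$$
\mathrm{Rev}(X,Y)\ge V^{1-\varepsilon}=e^{(1-\varepsilon)mh(\tau)}.
$$

*(b) For $d\ge55$ and uniform prompts on $\{\pm1\}^d$ with the cosine kernel, there are generators $X\succeq Y$ with $\mathrm{Rev}(X,Y)\ge e^{-4}d/(\log d\,\log\log d)$.*

Taking $m=1$ in (a) shows that two prompts suffice for a reversal. For a numerical instance, set $m=100$ and $\tau=\nu=0.01$ in formula (9) of the proof. Then $V\approx270$ and the reversal factor exceeds $2.3$.

**No reversal for Conditional-RKE.** At order 2, the aggregation formula of Jalali et al. (2024) becomes exact for a suitable soft clustering, without any separation assumption.

**Proposition 1.** *Let $k_T(t,t')=\exp(-\|t-t'\|^2/2\sigma^2)$. Let $G$ be $T$ plus independent $\mathcal N(0,\sigma^2I/4)$ noise. Write $\omega$ for its density and $Q_u$ for the posterior of $T$ given $G=u$. For every generator and output kernel,*

$$
\frac1{\mathrm{CRKE}(X|T)}=\frac{\int\omega(u)^2\,\mathrm{RKE}_{Q_u}(X)^{-1}\,du}{\int\omega(u)^2\,du}.
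$$

*In particular, if $\mathrm{RKE}_Q(X)\ge \mathrm{RKE}_Q(Y)$ for all $Q$, then $\mathrm{CRKE}(X|T)\ge \mathrm{CRKE}(Y|T)$.*

## 7 Conclusion and Limitations

Without assumptions on the prompts, the cluster interpretation of Conditional-Vendi fails even as a statement about rankings. For categorical outputs, the worst failure has order $d/\log^2d$. With a Gaussian prompt kernel, Conditional-RKE keeps the interpretation exactly.

These are worst-case results, and they do not show how often reversals occur with trained models. We have not optimized the constants: the lower bound of Theorem 1 exceeds 1 only when $d$ is about $10^5$ or larger. For general output kernels, the worst reversal lies between a constant times $d/(\log d\log\log d)$ and $d$, and its exact order remains open.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We use two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10) in the following form. Let $x$ be uniform on $\{\pm1\}^d$. Let $u$ be independent of $x$, with independent sign coordinates of mean $\rho\in[-1,1]$. Then every real function $g$ satisfies

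$$
\mathbb E[g(x)g(xu)]\le\|g\|_{1+|\rho|}^2,
$$

where norms refer to the uniform measure $\mu$.

**Lemma 1 (Dominance).** *For all $d\ge1$ and $N\ge3$, the generators in (4) satisfy $X\succeq Y$.*

*Proof.* Both outputs contain $(a,b)$, which is independent of the prompt. It therefore suffices to show that, for every $Q$,

$$
H_Q(Tb_J\mid b)\le H_Q(TU\mid a)+\log120 .
$$

For $g\ge0$, put $\Lambda(g)=\mathbb E[g(x)g(xU)]$ with $x\sim\mu$. Given $\xi$, the coordinates of $U$ are independent with mean $\bar\xi=B^{-1}\sum_l\xi_l$. Write $r=|\bar\xi|$. Hypercontractivity and the bound $\mathbb Ee^{z\bar\xi}\le e^{z^2/2B}$ give

$$
\Lambda(g)\le\mathbb E\|g\|_{1+r}^2,\qquad 
\mathbb E N^{2r}\le2e^{2\log^2N/B}\le2e. \tag{5}
$$

Let $A=\{t:Q(t)>N\mu(t)\}$, so that $\mu(A)\le1/N$. Write $Q=wQ_0+(1-w)Q_1$, where $Q_0$ and $Q_1$ are $Q$ conditioned on $A^c$ and on $A$. Let $f_0,f_1$ be their densities with respect to $\mu$. A part of weight zero is omitted.

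*The diffuse part.* Since $f_0\le N/w$ and $\mathbb E_\mu f_0=1$,

$$
\|f_0\|_{1+r}^2\le(N/w)^{2r/(1+r)}\le N^{2r}/w .
$$

Thus $\Lambda(f_0)\le2e/w$ by (5). Under $Q_0$ and given $a$, the vector $TU$ has density $g_a(x)=\mathbb E_\xi f_0(x\,(\xi\circ a))$. The product of two independent copies of $\xi$ is uniform, so $\mathbb E_{a,x}\,g_a(x)^2=\Lambda(f_0)$. Jensen's inequality gives

$$
d\log2-H_{Q_0}(TU\mid a)=\mathbb E_{a,x}[g_a\log g_a]\le\log\Lambda(f_0)\le\log(2e/w). \tag{6}
$$

*The concentrated part.* The function $\sqrt{f_1}$ has $2$-norm one and is supported on $A$. By Hölder's inequality,

$$
\|\sqrt{f_1}\|_{1+r}^2\le\mu(A)^{(1-r)/(1+r)}\le N^{-1+2r}.
$$

Thus $\Lambda(\sqrt{f_1})\le2e/N$ by (5).

Generate $\xi$ as $\xi^{(K)}$, where $\xi^{(1)},\dots,\xi^{(N)}$ are independent and uniform, and $K$ is uniform on $[N]$. Put $U_l=\xi^{(l)}\circ a$ and $\Sigma=(a,\xi^{(1)},\dots,\xi^{(N)})$. Given $\Sigma$, the pairs $(TU_K,K)$ and $(T,K)$ determine each other. Therefore, with $T\sim Q_1$,

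$$
H(TU\mid a)\ge H(TU_K\mid\Sigma)=H(Q_1)+\log N-H(K\mid TU_K,\Sigma).
$$

By Bayes' rule and the inequality $\sum_l z_l\le(\sum_l\sqrt{z_l})^2$,

$$
H(K\mid TU_K,\Sigma)=\mathbb E\log\sum_l\frac{f_1(TU_KU_l)}{f_1(T)}
\le2\,\mathbb E\log\Big(1+\sum_{l\ne K}\sqrt{\frac{f_1(TU_KU_l)}{f_1(T)}}\Big).
$$

For $l\ne K$, the mask $U_KU_l$ has the law of $U$ and is independent of $T$. Each square root therefore has mean $\Lambda(\sqrt{f_1})$. Jensen's inequality now yields

$$
H_{Q_1}(TU\mid a)\ge H(Q_1)+\log N-2\log(1+2e). \tag{7}
$$

*Combining the parts.* Revealing whether $T\in A$ gives

$$
H_Q(Tb_J\mid b)\le h(w)+w\,d\log2+(1-w)\big(H(Q_1)+\log N\big).
$$

By concavity, $H_Q(TU\mid a)$ is at least the weighted average of its values at $Q_0$ and $Q_1$. Using (6) and (7),

$$
\begin{aligned}
H_Q(Tb_J\mid b)-H_Q(TU\mid a)
&\le h(w)+w\log(2e/w)+2(1-w)\log(1+2e)\\
&\le\log2+1/e+2\log(1+2e)<\log120. \qquad\blacksquare
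\end{aligned}
$$

**Lemma 2 (Entropy of a sample).** *Let $v_1,\dots,v_N$ be independent, identically distributed unit vectors in a finite-dimensional space. Let $C=\mathbb E v_1v_1^\top$ have eigenvalues $p_i$, and let $\widehat C=\frac1N\sum_jv_jv_j^\top$. Then*

$$
\mathbb E\,S(\widehat C)\ge-\sum_ip_i\log(p_i+1/N).
$$

*Proof.* Put $M_j=\frac1N\big(I+\sum_{l\ne j}v_lv_l^\top\big)$. Then $M_j-\widehat C$ is positive semidefinite, and $v_j$ lies in the range of $\widehat C$. Apply operator monotonicity of the logarithm after adding $\delta I$ to both matrices, and let $\delta\downarrow0$. This gives

$$
S(\widehat C)=-\frac1N\sum_jv_j^\top(\log\widehat C)v_j\ge-\frac1N\sum_jv_j^\top(\log M_j)v_j .
$$

The matrix $M_j$ is independent of $v_j$. By operator concavity and monotonicity, $\log(C+I/N)-\mathbb E\log M_j$ is positive semidefinite. Taking expectations proves the claim. $\blacksquare$

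**Lemma 3 (A noisy view of the features).** *Let $d\ge3$ and $\lambda=\frac12\log d$. Let $v$ be a finitely supported random unit vector in $\mathbb R^d$, and put $C=\mathbb Evv^\top$. Define $G=\sqrt\lambda\,\zeta v+Z$, where the uniform sign $\zeta$, the standard Gaussian $Z$ and $v$ are independent. If $D$ is the relative entropy of the law of $G$ with respect to $\mathcal N(0,I)$, then*

$$
\log\frac{\log^2d}{140}\ \le\ S(C)+D\ \le\ \log(3d).
$$

*Proof.* Let $p_i$ be the positive eigenvalues of $C$.

*Lower bound.* The vector $G$ has mean zero and covariance $I+\lambda C$. A Gaussian maximizes entropy for a given covariance, and $u-\log(1+u)\ge u^2/(2+2u)$ for $u\ge0$. Hence

$$
D\ge\frac12\sum_i\big(\lambda p_i-\log(1+\lambda p_i)\big)\ge\sum_ip_iz_i,
\qquad z_i=\frac{\lambda^2p_i}{4(1+\lambda p_i)}.
$$

It follows that $S(C)+D\ge\sum_ip_i\log(e^{z_i}/p_i)$. There are two cases.

- If $\lambda p_i\le1$, then $z_i\ge\lambda^2p_i/8$, so $e^{z_i}/p_i\ge\lambda^2/8$.
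- If $\lambda p_i>1$, then $z_i\ge\lambda/8$, so $e^{z_i}/p_i\ge e^{z_i}\ge(ez_i/2)^2\ge\lambda^2/35$.

Since $\lambda^2/35=\log^2d/140$, the lower bound follows.

*Upper bound.* Let $\Pi$ project onto the eigenspaces with $p_i>d^{-1/2}$, and put $w=\mathrm{Tr}(\Pi C)$. The rank of $\Pi$ is at most $\sqrt d$, so

$$
S(C)\le h(w)+\tfrac w2\log d+(1-w)\log d\le\log(2d)-w\lambda .
$$

Let $G'=(I-\Pi)G$. Let $D'$ be its relative entropy with respect to the standard Gaussian on the range of $I-\Pi$. Averaging the relative entropies of shifted Gaussians gives

$$
D=\frac\lambda2-I(\zeta v;G),\qquad D'=\frac{\lambda(1-w)}2-I(\zeta v;G').
$$

By data processing, $D\le D'+w\lambda/2$.

Let $\tilde v$ be an independent copy of $v$, and put $\theta=v^\top(I-\Pi)\tilde v$. Then $|\theta|\le1$ and

$$
\mathbb E\theta^2=\sum_{p_i\le d^{-1/2}}p_i^2\le d^{-1/2}.
$$

Under the standard Gaussian, the likelihood ratio of $G'$ has second moment $\mathbb E\cosh(\lambda\theta)$. Jensen's inequality and the power series of $\cosh$ give

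$$
D'\le\log\mathbb E\cosh(\lambda\theta)\le\log\big(1+(\cosh\lambda-1)\,\mathbb E\theta^2\big)\le\log\tfrac32 .
$$

The last step uses $\cosh\lambda-1\le\sqrt d/2$. Adding the bounds gives $S(C)+D\le\log(3d)$. $\blacksquare$

**Lemma 4 (Gaussian kernel entropy on the cube).** *Let $0<\nu<1/2$ and $\eta=2h(\nu)$. For every distribution $Q$ on $\{\pm1\}^m$, the kernel entropy of $\kappa_\nu$ under $Q$ is at least*

$$
mh(\nu)-\eta\big(m\log2-H(Q)\big).
$$

*Proof.* The function

$$
\varphi(x)=\log2-h\Big(\frac{1-\sqrt x}2\Big)=\sum_{j\ge1}\frac{x^j}{2j(2j-1)}
$$

is convex on $[0,1]$, with $\varphi(x)\ge x/2$ and $\varphi(1)=\log2$.

First take $m=1$. Put $\delta=\mathbb E_QT$ and $c=1-2\nu$. The $2\times2$ second-moment matrix has trace one and determinant $(1-\delta^2)(1-c^2)/4$. By convexity, its entropy satisfies

$$
\log2-\varphi\big((1-\delta^2)c^2+\delta^2\big)\ge(1-\delta^2)h(\nu).
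$$

Since $\delta^2\le2\varphi(\delta^2)=2(\log2-H(Q))$, the claim holds for $m=1$.

For general $m$, the feature vector is a tensor product of $m$ factors. Expand its entropy by the chain rule. Given $T_1,\dots,T_{i-1}$, the first $i-1$ factors form a fixed unit vector. By concavity of conditional entropy, the $i$-th term is therefore at least the expected one-coordinate kernel entropy of the conditional law of $T_i$. By the case $m=1$, this is at least

$$
h(\nu)-\eta\big(\log2-H(T_i\mid T_1,\dots,T_{i-1})\big).
$$

Summing over $i$ completes the proof. $\blacksquare$

### A.2 Theorem Proofs

#### Proof of Theorem 1

*Lower bound.* Use the generators in (4), which satisfy $X\succeq Y$ by Lemma 1. Under uniform $P$, each masked prompt is uniform and independent of the generator's random choices. This has three consequences:

- $H_P(X)-H_P(Y)=\log120$.
- The posterior $Q_X$ is the law of $x\,(\xi\circ a)$, with $x$ and $a$ fixed and $\xi$ uniform.
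- The posterior $Q_Y$ is distributed as the empirical measure of $N$ independent uniform prompts.

By (2), for any prompt kernel,

$$
\log \mathrm{Rev}(X,Y)=\mathbb E\,S_{Q_Y}(T)-\mathbb E\,S_{Q_X}(T)-\log120. \tag{8}
$$

Take the cosine kernel and $N=d$. The support of $Q_X$ spans at most $B$ dimensions, so $S_{Q_X}(T)\le\log B$. Lemma 2 with $C=I/d$ gives $\mathbb E\,S_{Q_Y}(T)\ge\log(d/2)$. Hence $\mathrm{Rev}(X,Y)\ge d/(240B)$. Finally, $B\le3\log^2d$ for $d\ge3$.

*Upper bound.* Let $X\succeq Y$ be categorical. Define $G$ as in Lemma 3 with $v=\phi(T)$, using noise independent of the generators. Let $D(Q)$ be the relative entropy in that lemma when $T\sim Q$, and put $\mathcal F(Q)=S_Q(T)+D(Q)$.

Since $X$ and $G$ are conditionally independent given $T$, we have $I(X;G)=\mathbb E\,D(Q_X)-D(P)$. Substituting into (2),

$$
S_P(X,T)=H(X\mid G)+\mathbb E\,\mathcal F(Q_X)-D(P).
$$

The same identity holds for $Y$. Every posterior of $T$ given $G$ is a cluster, so dominance gives $H(X\mid G)\ge H(Y\mid G)$. By Lemma 3,

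$$
\log \mathrm{Rev}(X,Y)\le\mathbb E\,\mathcal F(Q_Y)-\mathbb E\,\mathcal F(Q_X)\le\log\frac{420\,d}{\log^2d}. \qquad\blacksquare
$$

#### Proof of Corollary 1

Let $\rho_x$ and $\rho_y$ be the states of $F$ conditioned on $X=x$ and on $Y=y$. Then

$$
I(F;X)-I(F;Y)=\mathbb E\,S(\rho_Y)-\mathbb E\,S(\rho_X).
$$

For the lower bound, take the example of Theorem 1, with $F$ in the state $\phi(T)\phi(T)^\top$. Dominance gives $I(G;X)-I(G;Y)\le H(X)-H(Y)=\log120$ for every admissible $G$. By (8), the advantage is at least $\log\mathrm{Rev}(X,Y)\ge\log\big(d/(720\log^2d)\big)$.

For the upper bound, replace each complex state $\rho$ by the real $2d\times2d$ state

$$
\frac12\begin{pmatrix}\operatorname{Re}\rho&-\operatorname{Im}\rho\\ \operatorname{Im}\rho&\operatorname{Re}\rho\end{pmatrix}.
$$

This map preserves mixtures and adds $\log2$ to every entropy. Given $T$, draw a unit eigenvector $v$ of its real state, with probability equal to the eigenvalue. Form $G$ as in Lemma 3, in dimension $2d$, and apply the lemma conditionally on each value of $X$ and of $Y$. The expected relative entropies differ by $I(G;X)-I(G;Y)$. Therefore

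$$
\mathbb E\,S(\rho_Y)-\mathbb E\,S(\rho_X)\le I(G;X)-I(G;Y)+\log\frac{840\,d}{\log^2(2d)}. \qquad\blacksquare
$$

#### Proof of Theorem 2

We have $\log V=d\,h(1/d)\in[\log d,\,1+\log d]$. Use the generators in (4) with $N=d^\ell$ and $\ell=\lceil\log\log d\rceil$. Lemma 1 gives dominance. We bound the two entropies in (8).

Let $n_l=|a^{-1}(l)|$ and define $\tau_l$ by $1-2\tau_l=(1-2/d)^{n_l}$. Bernoulli's inequality gives $\tau_l\le n_l/d$, so $\sum_l\tau_l\le1$. As a function of $\xi$, the kernel on the posterior $Q_X$ is a product of one-coordinate kernels with parameters $\tau_l$. Thus

$$
S_{Q_X}(T)=\sum_{l=1}^Bh(\tau_l)\le B\,h(1/B)\le\log(eB).
$$

Under $P$, the eigenvalues are the probabilities $p(s)$ of $s\sim\mathrm{Bernoulli}(1/d)^{\otimes d}$. They satisfy $p(s)\ge d^{-|s|}/4$, where $|s|$ is the Hamming weight. Lemma 2 gives

$$
\log V-\mathbb E\,S_{Q_Y}(T)\le\mathbb E\log\big(1+4d^{|s|-\ell}\big)\le\log5+\log d\cdot\mathbb E(|s|-\ell)_+ .
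$$

Since $z_+\le e^{z-1}$ and $\mathbb Ee^{|s|}\le e^{e-1}$, the right side is at most $\log5+e^{e-2}<4$.

Equation (8) now gives $\mathrm{Rev}(X,Y)\ge V/(120e^5B)$. The theorem follows from $B\le12(\log d\,\log\log d)^2$ and $d\le V$. $\blacksquare$

#### Proof of Theorem 3

Choose $\nu\in(0,1/2)$ with $\eta=2h(\nu)\le1$. Let $W$ be independent of $T$, with

$$
H(W)=h(\eta)+m\big(\eta\log2-h(\nu)\big).
$$

This number lies in $[0,(m+1)\log2]$, so $W$ needs at most $2^{m+1}$ values. Define two generators:

- $X=(T,W)$, with output kernel $\kappa_\nu(t,t')\,\mathbf 1[w=w']$.
- $Y$ is categorical. It equals $T$ with probability $\eta$ and a fixed blank symbol otherwise.

Placing the two output sets in orthogonal feature spaces gives a single output kernel for both.

By Lemma 4, every cluster satisfies

$$
S_Q(X)\ge H(W)+mh(\nu)-\eta\big(m\log2-H(Q)\big)=h(\eta)+\eta H(Q)=S_Q(Y).
$$

Hence $X\succeq Y$.

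Let $s$ be the random vector that defines the prompt kernel, as in Section 3.2. Let $s'\sim\mathrm{Bernoulli}(\nu)^{\otimes m}$ be independent of it. Then $S_P(X,T)=H(W)+H(s\oplus s')$. By (2), $S_P(Y,T)=h(\eta)+\eta m\log2+(1-\eta)\log V$. Subtracting,

$$
\log \mathrm{Rev}(X,Y)=(1-\eta)\log V+mh(\nu)-H(s\oplus s'). \tag{9}
$$

Suppose that each coordinate of $s$ has mean $\tau$. Subadditivity and the concavity of $h$ give

$$
H(s\oplus s')\le m\,h\big(\nu+\tau(1-2\nu)\big)\le mh(\nu)+m\tau\log(1/\nu).
$$

Therefore $\log \mathrm{Rev}(X,Y)\ge(1-\eta)\log V-m\tau\log(1/\nu)$.

For (a), choose $\nu$ with $\eta\le\varepsilon/2$, and put $\tau=\nu^{2/\varepsilon}$. Then

$$
m\tau\log(1/\nu)=\frac\varepsilon2\,m\tau\log(1/\tau)\le\frac\varepsilon2\log V,
$$

which gives $\mathrm{Rev}(X,Y)\ge V^{1-\varepsilon}$.

For (b), we have $m=V=d$ and $\tau=1/d$. Put $L=\log d\ge4$ and $\nu=1/(L\log L)$. Then $h(\nu)\le\nu\log(e/\nu)\le2/L$, so $\eta\le4/L\le1$. It follows that $\log \mathrm{Rev}(X,Y)\ge L-4-\log(L\log L)$. $\blacksquare$

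#### Proof of Proposition 1

Let $g$ be the density of $\mathcal N(0,\sigma^2I/4)$. Gaussian convolution gives

$$
k_T(t,t')^2=c\int g(u-t)\,g(u-t')\,du
$$

for a constant $c>0$. Also, $P(t)g(u-t)=\omega(u)Q_u(t)$. Averaging over two independent prompt–output pairs gives

$$
\mathbb E[k_T^2k_X^2]=c\int\omega(u)^2\,\mathrm{RKE}_{Q_u}(X)^{-1}\,du,
\qquad \mathbb E[k_T^2]=c\int\omega(u)^2\,du .
$$

Dividing proves the identity. The weights $\omega(u)^2$ do not depend on the generator, which proves the ranking statement. $\blacksquare$
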